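# On the Cost of Selection Among Location Estimators That Converge Faster Than $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prediction based criteria can choose well between location estimators that converge at rate $n^p$ with $p\le 1/2$. In this article, we determine what any criterion can achieve when the estimators are faster and the family is large. We assume only that the errors are symmetric and that the estimators are equivariant under shifts and reflection. Suppose that the best of $M$ estimators has error of order $r^{-p}$ at each sample size $r\le n$, and that $n$ exceeds a constant multiple of $\log M$. We show that the smallest error a selection rule can guarantee, in the worst case over such families, is of exact order
$$n^{-p}(\log M)^{\max(p-1/2,\,0)}.$$
Thus selection among many estimators preserves the rate if and only if $p\le1/2$. The result extends to every monotone rate satisfying a doubling condition, and a block validation rule attains it without knowing the rate. For densities with bounded support and a two-sided power law for the Hellinger distance between translates, the cost stops growing when $\log M$ reaches $n^\gamma$. We find $\gamma$ for every $p>1/2$. Its form changes at $p=4$, and for $p\ge4$ our bounds match up to an arbitrarily small power.

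Keywords: cross-validation, location estimation, oracle inequality, minimax lower bound, Hellinger distance, adaptive estimation

## 1 Introduction

A common way to estimate a centre of symmetry is to list many estimators and let the data choose one. Their speeds can differ greatly. The mean converges at rate $\sqrt n$ for uniform errors, the midrange at rate $n$, and a density with a pole admits still faster estimators (Ibragimov and Has'minskii, 1981). One would like the selected estimator to be as accurate as the best one on the list.

M. Stone (1977) found that leave-one-out cross-validation (CV) does not choose reliably between the mean and the median. Altman and Léger (1995) traced this to the convergence rate $n^p$ of the candidates. For two asymptotically Normal estimators, a validation sample of size $n$ is loss optimal when $p<1/2$ and is not risk optimal when $p=1/2$. For differentiable statistics, risk optimality is recovered by leaving out most of the data; see also Shao (1993) and Yang (2007). Their analysis stops at $p=1/2$ and at families of fixed size. General oracle inequalities for CV (van der Vaart, Dudoit and van der Laan, 2006) allow $M$ candidates, but add a remainder of order $(\log M)/n$ to the squared error. When $p>1/2$ this remainder is larger than the risk of the best candidate.

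Work on adaptive location estimation gives partial answers. C. J. Stone (1975) attained the information bound when Fisher information is finite, and error $o_P(n^{-1/2})$ otherwise. Gupta, Lee and Price (2023) gave finite sample bounds. Kao, Xu and Zhang (2024) obtained faster rates by choosing among $L_p$ estimators. Compton and Valiant (2025) nearly attained the known-shape rate for mixtures of symmetric log-concave densities, and proved that this is impossible over all symmetric unimodal densities. Wang and Gao (2026) removed the logarithmic factors in the log-concave case. These results concern particular families or shape constraints. They do not say how the cost of selection depends on the speed and number of the candidates.

We determine that dependence for symmetric errors and arbitrary equivariant candidates. Suppose the best of $M$ candidates has error at most $a(r)$ on $r$ observations, where $a$ is monotone and satisfies a doubling condition, and $n\ge C\log M$. Then the minimax error of selection is of order
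$$a(n)+\min_{r\le n/\log M}a(r)\sqrt{r/n}.$$
The rate $\sqrt n$ is therefore a boundary for every selection criterion, whether or not it is based on prediction.

Section 2 gives the selection rule and the matching lower bound. The distributions used in that bound are spread over a very long range. Section 3 shows that the cost persists for a class of densities with bounded support, and finds the family size at which it stops growing. Section 4 concludes.

## 2 The Minimax Cost of Selection

Let $y_1,\dots,y_n$ be i.i.d., with $y_i-\theta$ having a distribution $F$ symmetric about zero. No moments are assumed. A *location estimator* on $r$ observations is a measurable function satisfying $T(b\pm\mathbf y)=b\pm T(\mathbf y)$ for all real $b$. Its error is then symmetric about zero. We measure its accuracy by
$$e(T,F)=\min\{s\ge0: P(|T-\theta|>s)\le 1/5\}.$$

A *family of size* $M\ge3$ consists of location estimators $T_{1,r},\dots,T_{M,r}$ for each sample size $r$. A *rate* is a positive nonincreasing sequence $a$ such that $a(r)\le Ba(2r)$ for some constant $B$. The family *attains* $a$ at $F$ if $\min_j e(T_{j,r},F)\le a(r)$ for every $r\le n$. Put
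$$\rho_a(n,M)=\min_{1\le r\le n/\log M}a(r)\sqrt{r/n}. \tag{1}$$

Average squared prediction error on a validation sample is minimized by the candidate nearest the validation mean. More generally, let $T_{\hat\jmath,n}$ be the candidate nearest a pilot estimate $\tilde\theta$. The triangle inequality gives
$$|T_{\hat\jmath,n}-\theta|\le\min_j|T_{j,n}-\theta|+2|\tilde\theta-\theta|. \tag{2}$$
The validation mean is too crude a pilot when $p>1/2$, so we build one from the candidates themselves.

Consider a countable list of location estimators $T_j$ on $r_j$ observations, with weights $L_j$ such that $\sum_j e^{-L_j}\le1$. Fix $x>0$ and put $K_j=\lfloor n/(2r_j)\rfloor$. Call $j$ *eligible* if $K_j\ge32(L_j+x)$. Only finitely many indices are eligible. If none is, let $\tilde\theta$ be the sample mean. Otherwise proceed as follows.

1. For each eligible $j$, compute $T_j$ on $K_j$ disjoint blocks from the first half of the sample. Let $I_j$ be the interval from the $\lceil K_j/4\rceil$th smallest to the $\lceil K_j/4\rceil$th largest value, and $d_j$ its length. Choose the first $j$ minimizing $d_j/\sqrt{K_j}$.
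2. Compute the chosen estimator on $K_j$ disjoint blocks from the second half, obtaining $Z_1,\dots,Z_{K_j}$. With $\psi(u)=\max(-1,\min(u,1))$, take the midpoint of the set of solutions $t$ of $\sum_i\psi((Z_i-t)/(2d_j))=0$. Let $\tilde\theta$ be its projection onto $I_j$. If $d_j=0$, let $\tilde\theta$ be the single point of $I_j$.

The result is itself a location estimator. Step 2 uses the estimator of Huber (1964). Combining estimates from disjoint blocks is a familiar device; see Minsker (2019), Banerjee, Durot and Sen (2019) and Kuchibhotla, Balakrishnan and Wasserman (2024).

**Lemma 1** *Suppose some index is eligible. For every symmetric $F$ and every $z>0$,*
$$P\Big(|\tilde\theta-\theta|>z\min_{j\text{ eligible}}\frac{e(T_j,F)}{\sqrt{K_j}}\Big)\le2e^{-x}+2e^{-z^2/512}.$$

**Proof:** Take $\theta=0$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $K$ i.i.d. values is uniformly within $1/8$ of the true one, except with probability $2e^{-K/32}$. With probability at least $1-2e^{-x}$ this holds in Step 1 for every eligible $j$. Condition on such a first half.

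A new value of $T_j$ falls on each side of $I_j$ with probability less than $3/8$. Hence $I_j$ has probability at least $1/4$, and by symmetry it contains $0$. The new value is at or below the left endpoint with probability at least $1/8$, whereas $P(T_j<-e(T_j,F))\le1/10$. The right endpoint is treated in the same way. Thus $d_j\le2e(T_j,F)$ for every eligible $j$.

Write $d$ and $K$ for the chosen values. The projection ensures $|\tilde\theta|\le d$. For $0<u\le d$, symmetry and the monotonicity of $\psi$ give
$$E\,\psi\Big(\frac{Z_1-u}{2d}\Big)\le-\frac u{2d}P(|Z_1|\le d)\le-\frac u{8d}.$$
Hoeffding's inequality, applied at $u$ and $-u$, yields $P(|\tilde\theta|>u)\le2\exp(-Ku^2/(128d^2))$. Take $u=zd/(2\sqrt K)$ and use the minimality of $d/\sqrt K$. ∎

**Theorem 1** *Let $0<\alpha<1$. There is $C_0=C_0(\alpha)$ such that, for $n\ge C_0\log M$, every family of size $M$ has a selection rule $\hat\jmath$ with the following property. Whenever the family attains a rate $a$ at a symmetric $F$,*
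$$|T_{\hat\jmath,n}-\theta|\le\min_j|T_{j,n}-\theta|+C\rho_a(n,M)$$
*with probability at least $1-\alpha$. The rule does not depend on $a$ or $F$, and $C$ depends only on $\alpha$ and $B$.*

**Proof:** Let $x=\log(4/\alpha)$, $z^2=512x$ and $K=\lceil32(\log M+1+x)\rceil$. Choose $C_0$ so that $n\ge2K$. For each $i\ge0$ with $m_i=\lfloor n/(2^{i+1}K)\rfloor\ge1$, list the estimators $T_{j,m_i}$ with weight $\log M+(i+1)\log2$. All are eligible. By Lemma 1,
$$|\tilde\theta-\theta|\le2z\min_i a(m_i)\sqrt{m_i/n}$$
with probability at least $1-\alpha$.

If $r\le m_0$, some $m_i$ lies in $[r,2r)$, and then $a(m_i)\sqrt{m_i}\le\sqrt2\,a(r)\sqrt r$. If $m_0<r\le n/\log M$, the ratio $r/m_0$ is bounded in terms of $\alpha$, so $a(m_0)\le Ca(r)$ by the doubling condition. Now apply (2). ∎

**Remark 1** Step 1 compares the $\ $estimates from different blocks with one another, so its noise shrinks at the rate of the candidate. Symmetry prevents a poor candidate from being consistently wrong: it must fall on both sides of $\theta$, and about $\log M$ blocks suffice to reveal this for all candidates at once.

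We turn to lower bounds. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and TV for total variation distance. We use the standard facts that $\mathrm{TV}\le H$, and that $H^2$ is jointly convex and subadditive over products. We also use the two-point argument of Le Cam (1973). If two mixtures of sampling distributions, centred at $0$ and at $t$, are within $1/3$ in total variation, then every estimator errs by at least $t/2$ with probability at least $1/3$ under some component.

The next lemma, a form of the covering argument of Wyner (1975), reduces a mixture to $M$ components.

**Lemma 2** *Let $P_U$ be a random probability measure with mean $\bar P$ and with density $L_U$ relative to a fixed probability measure. Suppose $L_U\le\Gamma$ on a fixed event $\mathcal A$. For i.i.d. copies $U_1,\dots,U_M$,*
$$E\,\mathrm{TV}\Big(\frac1M\sum_jP_{U_j},\bar P\Big)\le\bar P(\mathcal A^c)+\sqrt{\Gamma/M}.$$

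**Proof:** Let $\bar L=EL_U$. The distance is $\int(\bar L-M^{-1}\sum_j L_{U_j})_+$. On $\mathcal A$ the average has variance at most $\Gamma\bar L/M$, and $\int\sqrt{\bar L}\le1$. On $\mathcal A^c$ the integrand is at most $\bar L$. ∎

Below, $\phi(u)=3(1-2|u|)_+^2$ and $\phi_s(u)=\phi(u/s)/s$. The density $\phi_s$ is supported on $[-s/2,s/2]$, and $\int((\sqrt{\phi_s})')^2=12/s^2$.

**Theorem 2** *Let $a$ be a rate and $\log M\le n$. There are a family of size $M$ and symmetric densities $f_1,\dots,f_M$ such that $e(T_{j,r},f_j)\le a(r)$ for all $j$ and $r$, while every estimator $\hat\theta$ based on $n$ observations satisfies*
$$\sup_{j,\theta}P_{f_j,\theta}\big(|\hat\theta-\theta|\ge c\rho_a(n,M)\big)\ge1/3.$$
*Here $c>0$ depends only on $B$.*

**Proof:** We arrange that about $\log M$ observations locate $\theta$ very precisely, but only for an estimator that knows a certain key. Put $\rho=\rho_a(n,M)$, $\epsilon=\log M/(1000n)$ and $s=\log_2B$. Using (1) for $r\le n/\log M$ and the doubling condition for larger $r$, we get
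$$a(r)\ge c\rho\sqrt{n/r}\,\min\{1,(r\epsilon)^{-s}\}. \tag{3}$$
Let $\sigma=c_1\rho\sqrt n$, with $c_1$ chosen below, and let $w_k=24\sigma\sqrt\epsilon\,2^{-k}$ for $k\ge0$.

*The densities.* Take a large integer $Q$ and a large multiple $\ell\ge100\sigma$ of $w_0$. Call the intervals $[2i\ell,(2i+1)\ell]$, $i\ge1$, *stations*. The first $Q$ have level $0$, the next $Q$ have level $1$, and so on. The density $\bar f$ consists of $(1-\epsilon)\phi_\sigma$ together with, for each $k$, mass $\epsilon/((k+1)(k+2))$ spread uniformly over the stations of level $k$ and their mirror images.

A *key* $U$ assigns a residue modulo $8$ to each station. Divide each station of level $k$ into consecutive intervals of length $w_k/8$. Multiply $\bar f$ by $8$ on the intervals whose index has the assigned residue, and by $0$ on the others. Do the same on the mirror images, so that the resulting density $f_U$ is symmetric. Within a station, the centres of the retained intervals lie on an arithmetic progression with step $w_k$.

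*An estimator for a known key.* Start with the mean $t$ of the observations within $\sigma$ of the sample median, or with the median if there are none. Except with probability $2\epsilon$, more than half the observations come from $\phi_\sigma$, and exactly these are averaged. By Chebyshev's inequality, $|t-\theta|\le3\sigma/\sqrt r$ with probability at least $9/10$. If $r\epsilon<1$, stop.

Otherwise this error is at most $w_0/8$, and we refine $t$ for $k=0,1,\dots,r-1$ in turn. Find the first observation $y$ such that $y-t$ is within $\ell/4$ of a station of level $k$ or its mirror image, and stop if there is none. Move $t$ to the nearest value for which $y-t$ lies on the corresponding progression, leaving it unchanged in a tie. If $|t-\theta|\le w_k/8$ before this step, then $|t-\theta|\le w_k/16=w_{k+1}/8$ after it. The result is a location estimator.

For $k=\lfloor(r\epsilon/20)^{1/3}\rfloor$, the probability that some level below $k$ is missing from the sample is at most $k^2(k+1)/(r\epsilon)\le1/10$. So when $r\epsilon\ge1$ the error is at most $w_k/8$ with probability at least $4/5$. In all cases the accuracy is at most
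$$C\sigma r^{-1/2}\min\{1,(r\epsilon)^{-s}\},$$
where $C$ depends only on $s$. By (3), this is at most $a(r)$ if $c_1$ is small enough.

*Estimation for an unknown key.* Let the residues be independent and uniform, so that $Ef_U=\bar f$. Fix $\theta$. If no two observations share a station, counting mirror images as the same station, the averaged likelihood equals the likelihood under $\bar f$. The two sampling distributions are therefore within $n^2/Q$ in total variation.

At most $(\log M)/5$ observations lie in stations, except with probability $1/200$. On that event the likelihood ratio of $f_U$ to $\bar f$ is at most $8^{(\log M)/5}\le\sqrt M$. Put $t=\sigma/(100\sqrt n)$. Then
$$nH^2(\bar f,\bar f(\cdot-t))\le12nt^2/\sigma^2+2nt/\ell\le1/625$$
for large $\ell$. Apply Lemma 2 at $\theta=0$ and at $\theta=t$, and add the two expectations. There are $M$ keys whose uniform mixtures at these centres are at distance at most
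$$2\big(1/200+M^{-1/4}+n^2/Q\big)+1/25.$$
This is less than $1/3$ when $M\ge20^4$ and $Q$ is large.

If $M<20^4$, then $n\epsilon<0.012$. For any key the sample is then within $0.012$ of a sample from $\phi_\sigma$, and the distance is again less than $1/3$. The two-point argument completes the proof. ∎

Let $\mathcal E_a(n,M)$ be the infimum of the numbers $s$ with the following property. Every family of size $M$ has a selection rule whose error exceeds $s$ with probability at most $1/4$, for every $\theta$ and every symmetric $F$ at which the family attains $a$.

**Corollary 1** *For $n\ge C_0(1/20)\log M$, and with constants depending only on $B$,*
$$\mathcal E_a(n,M)\asymp a(n)+\rho_a(n,M).$$
*In particular, if $a(r)=r^{-p}$, then $\mathcal E_a(n,M)\asymp n^{-p}(\log M)^{\max(p-1/2,\,0)}$.*

**Proof:** Theorem 1 with $\alpha=1/20$ gives the upper bound, and Theorem 2 gives the lower bound $c\rho_a(n,M)$. For the lower bound $a(n)/4$, let $F$ be uniform on $[-a(n)/4,a(n)/4]$. Take $T_{j,r}=y_1$ for $r<n$, and $T_{j,n}=y_1+\frac12a(n)\,\mathrm{sign}(y_1-y_2)$ for all $j$. Finally, when $a(r)=r^{-p}$ the minimum in (1) is at $r=1$ for $p\le1/2$, and at the largest $r$ otherwise. ∎

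**Remark 2** The corollary also covers rates close to the boundary. For $a(r)=(r\log(er))^{-1/2}$, the known-shape rate for the triangular density, selection multiplies the error by $\{\log n/\log(n/\log M)\}^{1/2}$.

**Remark 3** Theorem 1 applies to every family. For example, there are at most $n$ symmetrically trimmed means and midpoints of symmetric pairs of order statistics. If the best of them attains rate $r^{-p}$ with $p>1/2$, selection costs at most a factor of order $(\log n)^{p-1/2}$. Theorem 2 concerns the worst family, and particular families may be cheaper.

## 3 Saturation of the Cost for Densities with Bounded Support

Fix $p>1/2$ and write $\beta=1/p$ and $H_f(\delta)=H(f,f(\cdot-\delta))$. For an integer $A\ge1$, let $\mathcal F(p,A)$ be the class of symmetric densities supported in $[-A,A]$ such that
$$A^{-1}\min(\delta,1)^\beta\le H_f^2(\delta)\le A\delta^\beta,\qquad\delta>0. \tag{4}$$
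Uniform densities have $p=1$. A pole of the form $|x|^{-s}$, $0<s<1$, gives $p=1/(1-s)$. In this section, constants may depend on $p$, $A$ and $\varepsilon$.

Condition (4) implies that rate $n^p$ is available when the shape is known. We include a proof along the lines of Ibragimov and Has'minskii (1981), because we need an equivariant estimator.

**Lemma 3** *For each $f\in\mathcal F(p,A)$ and each $r$, some location estimator satisfies $P_f(|T-\theta|>Cr^{-p})\le1/10$.*

**Proof:** Let $\pi(t)=\prod_i\sqrt{f(y_i-t)}$. Let $T$ be the midpoint of the medians of the density proportional to $\pi$, or the sample mean if there is no such density. Take $\theta=0$ and put $Z(u)=\pi(ur^{-p})/\pi(0)$. Then $EZ(u)^2\le1$ and $EZ(u)=(1-H_f^2(ur^{-p})/2)^r$, which vanishes for $|u|r^{-p}>2A$. By (4),
$$EZ(u)\le e^{-c|u|^\beta},\qquad E(1-Z(u))^2\le A|u|^\beta.$$
Apply Markov's inequality, choosing first $\eta$ small and then $C\ge\eta$ large. With probability at least $9/10$ we have $\int_0^\eta Z>\eta/2>\int_{|u|>C}Z$, and then $|T|\le Cr^{-p}$. ∎

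Any $M$ densities in $\mathcal F(p,A)$ thus give a family of size $M$ attaining the rate $Cr^{-p}$ at each of them. Define
$$\kappa=\max\Big(1,\frac54-\frac1p\Big),\qquad\gamma=\frac p{p+\kappa},\qquad\Lambda=\min(\log M,n^\gamma). \tag{5}$$

**Theorem 3** *Let $p>1/2$ and $\varepsilon>0$. There are $A$ and $c>0$ such that, for all $n$ and $M\ge3$, some $f_1,\dots,f_M\in\mathcal F(p,A)$ satisfy*
$$\inf_{\hat\theta}\sup_{j,\theta}P_{f_j,\theta}\big(|\hat\theta-\theta|\ge cn^{-p}\Lambda^{p-1/2-\varepsilon}\big)\ge1/3.$$
*For $p<4$ this holds with $\varepsilon=0$.*

On a bounded interval, some pairs of observations are nearly mirror images, and these pairs are informative. We hide them among pairs produced by randomly placed spikes. A similar device appears in lower bounds for two-sample testing (Valiant, 2011). The second moment calculation is of the kind in Ingster and Suslina (2003).

**Proof:** *Step 1: a supply of densities.* Let $\mu_l=(1-2^{-\beta})2^{-\beta l}$ for $l\ge0$. Call an even function $g\ge0$ a *piece of level $l$* if:

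- $\sqrt g$ is Lipschitz, $\int g\lesssim\mu_l$ and $\int((\sqrt g)')^2\lesssim4^l\mu_l$;
- $\sqrt g$ is monotone, with absolute slope at least $s$, on each of $k$ disjoint intervals of length $2^{-l-2}$, where $k2^{-l}s^2\gtrsim4^l\mu_l$.

Suppose a density $f$ on a fixed bounded interval is the sum of one piece of each level, and their supports have disjoint interiors. Then $f\in\mathcal F(p,A)$ for a fixed $A$. Indeed, for $2^{-l-4}<\delta\le2^{-l-3}$,
$$\mu_l\lesssim k2^{-l-3}s^2\delta^2\le H_f^2(\delta)\lesssim\delta^2\sum_{i\le l}4^i\mu_i+\sum_{i>l}\mu_i\lesssim\mu_l. \tag{6}$$
For $\delta>1/8$, use $H_f(\delta)\ge H_f(j\delta)/j$, with $j$ a fixed integer large enough to separate the supports.

The *standard piece* of level $l$ is $\frac12\mu_l\phi_{2^{-l-1}}(|x|-3\cdot2^{-l-2})$. The standard pieces sum to a density $f_0\in\mathcal F(p,A)$. If $\Lambda$ is bounded, the two-point argument for translates of $f_0$ proves the theorem. So assume $\Lambda$ is large, and that $\varepsilon\le1/8$.

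*Step 2: a random density.* For a small constant $c_2$, put
$$\begin{aligned}
N&=\lfloor c_2\Lambda\rfloor, & \omega&=1/40 &&\text{if }p<4,\\
N&=\lfloor\Lambda^{1-\varepsilon}\rfloor, & \omega&=N^{\beta-1/4-\varepsilon}/40 &&\text{if }p\ge4.
\end{aligned}$$
Choose $w=2^{-l_0}$ with $nw^\beta\asymp N$, and let $\ell=w/\omega$. Definition (5) gives $N\ell\lesssim1$. Let $k_1=\lceil2p\log_2N\rceil$.

Remove the pieces of levels $l_0,\dots,l_0+k_1$ from $f_0$. Share their mass equally among $N$ *cells*, the $i$th consisting of the points $\pm(2+\ell(i-1+u))$ with $0\le u\le1$. We work with a Poisson process of intensity $2nf$ and describe intensities in the coordinate $u$. Each side of each cell has the same expected count $\lambda\asymp1$. Independently, each cell is *spiked* or *rough*, with probability $1/2$ each.

A spiked cell has, on both sides, the intensity
$$\tfrac\lambda2\phi_{4/5}(u-\tfrac12)+\tfrac\lambda2\phi_{8\omega}(u-z),$$
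where $z$ is uniform on $[1/8,7/8]$.

For a rough cell, take disjoint intervals $J_k\subset[1/4,3/4]$ of lengths $1/(4(k+1)^2)$, $0\le k\le k_1$. Let $\sqrt{\chi_k}$ be the trapezoid supported on $J_k$ and equal to $1$ on its middle half. Pack the middle quarter of $J_k$ with as many intervals of length $\omega2^{-k}$ as possible; at least one fits. On the $i$th of these, let $\psi_{ki}$ be piecewise linear, with values $0,\frac12,-\frac12,0$ at relative positions $0,\frac14,\frac34,1$. On both sides the intensity is
$$\sum_kh_k\Big(\chi_k+\sum_i\xi_{ki}\psi_{ki}\Big),$$
where the $\xi_{ki}$ are independent random signs and $Nh_k\int\chi_k=n\mu_{l_0+k}$. Thus $h_k\asymp(k+1)^22^{-\beta k}$.

Assign the $k$th terms of the rough cells to level $l_0+k$, and the spiked cells to level $l_0$. By Step 1, the density belongs to $\mathcal F(p,A)$ whenever at least $N/4$ cells are rough.

*Step 3: one cell.* Compare the centres $0$ and $t=\eta w/\sqrt N$, for a small constant $\eta$. The shift moves the two sides of a cell by $\pm\tau$ in the coordinate $u$, where $\tau=\eta\omega/\sqrt N$. No mass leaves the cell. Let $S_\tau$ and $R_\tau$ be the laws of the points in a spiked and a rough cell, averaged over $z$ and $\xi$. Let $\bar R_\tau$ be the rough law with all signs replaced by zero.

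The squared Hellinger distance between Poisson laws is at most that between their intensities. By convexity, $H^2(S_0,S_\tau)\lesssim\tau^2/\omega^2$. Hence
$$H^2\Big(\frac{S_0+R_0}2,\frac{S_\tau+R_\tau}2\Big)\lesssim\frac{\tau^2}{\omega^2}+\int\frac{(R_0-R_\tau)^2}{S_0}. \tag{7}$$

Only configurations with all coordinates in $J=[1/5,4/5]$ contribute to the integral. On these, take densities relative to the Poisson law on the two copies of $J$ with constant intensity $\nu=\min_J\frac\lambda2\phi_{4/5}(u-\frac12)\asymp1$. Then $S_0\gtrsim1$.

If two coordinates are within $2\omega$ of each other, then $S_0\gtrsim1/\omega$. This is because, with probability of order $\omega$, the spike has height of order $1/\omega$ at both. If there is no such pair, different points involve different signs, so $R_0=\bar R_0$ and $R_\tau=\bar R_\tau$. The integral in (7) is therefore at most a constant times
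$$\int(\bar R_0-\bar R_\tau)^2+\omega\int(R_0-R_\tau)^2. \tag{8}$$

Write the rough intensity as $g_0+\sum_i\xi_ig_i$, and let $\mathsf T$ denote the shift. Let $\langle g,g'\rangle=\nu^{-1}\int gg'$, the integral being over both sides. For intensities $g$ and $g'$ of total mass $2\lambda$, the product of the Poisson densities integrates to $C_\lambda e^{\langle g,g'\rangle}$, where $C_\lambda\asymp1$.

For large $N$, $g_0$ is constant within distance $\tau$ of the support of each $g_i$, and $g_i$ has mean zero. Thus, for an independent copy $\xi'$ of $\xi$,
$$\begin{aligned}
\int R_0R_\tau&=C_\lambda e^{\langle g_0,\mathsf Tg_0\rangle}E\exp\sum_{i,j}\xi_i\xi_j'\langle g_i,\mathsf Tg_j\rangle\\
&\ge C_\lambda e^{\langle g_0,\mathsf Tg_0\rangle}\prod_i\cosh\langle g_i,\mathsf Tg_i\rangle.
\end{aligned}$$
The inequality is Jensen's, conditional on the products $\xi_i\xi_i'$, and it is an equality at $\tau=0$. Also $\int R_\tau^2=\int R_0^2\lesssim1$, since the intensities are bounded. Using $\log\cosh x-\log\cosh y\le x(x-y)$ for $|y|\le x$, we obtain
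$$\begin{aligned}
\int(R_0-R_\tau)^2&\lesssim\|g_0-\mathsf Tg_0\|^2+\sum_i\|g_i\|^2\|g_i-\mathsf Tg_i\|^2\\
&\lesssim\tau^2+\omega\sum_kh_k^42^{-k}\min(1,4^k\eta^2/N).
\end{aligned}$$
Here we used that $g_0$ has a bounded Lipschitz constant. The same argument without the $g_i$ bounds the first term of (8) by $C\tau^2$. So (7) is at most a constant times
$$\frac{\eta^2}N+\omega^2\sum_k(k+1)^82^{-(1+4\beta)k}\min(1,4^k\eta^2/N).$$

For $p<4$ we have $4\beta>1$, and this is $O(\eta^2/N)$. For $p\ge4$, use $\min(1,y^2)\le y^{1+4\beta-4\varepsilon}$ and the definition of $\omega$ to get $O(\sqrt\eta/N)$.

*Step 4: the whole sample.* As in (6), the remaining standard pieces contribute at most $C(nt^2w^{\beta-2}+nw^\beta N^{-2})\lesssim\eta^2+1/N$ to the squared Hellinger distance. The cells are independent. The two mixtures are therefore within $1/10$ in total variation when $\eta$ is small and $N$ is large.

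With probability tending to one, the cells contain at most $4\lambda N$ points. On that event, the likelihood of the points in the cells relative to unit intensity is at most $\Gamma=\exp(CN\log(1/\omega))$, for every realization and at both centres. Our choice of $N$ makes $\Gamma\le\sqrt M$. The part outside the cells is the same for all realizations.

By Lemma 2, there are $M$ realizations whose uniform mixtures approximate both mixtures within $o(1)$. We can also require that only a fraction $o(1)$ of them have fewer than $N/4$ rough cells. Replace those by $f_0$. The Poisson sample contains at least $n$ observations with probability tending to one. The two-point argument now applies with $t\asymp n^{-p}N^{p-1/2}$. Renaming $\varepsilon$ gives the result. ∎

The next theorem shows that the cap $n^\gamma$ in (5) is correct. Put $q=p-\gamma(p-1/2)=\gamma(\kappa+1/2)$.

**Theorem 4** *There is a sequence of location estimators $\tilde\theta_n$, not depending on $p$, $A$ or any given family, such that for all $p>1/2$, $A$ and $\varepsilon>0$,*
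$$\tilde\theta_n-\theta=O_P(n^{-q+\varepsilon})$$
*uniformly over $\mathcal F(p,A)$. For $p\le4$ this holds with $\varepsilon=0$.*

**Proof:** We apply Lemma 1, with $x=\log n$, to the union of two lists.

*Step 1: the first list.* This step uses an entropy bound of the type in Birman and Solomjak (1967). For integers $A,r\ge1$ and $J\ge0$, put $\eta=1/(60\sqrt r)$. Consider the symmetric densities on $[-A,A]$ such that $H_f(\delta)\le\eta2^{J-l}$ whenever $\delta\le2^{-l}$ and $0\le l\le J$.

Let $g_l$ be the average of $\sqrt f$ over dyadic intervals of length $2^{-l}$. Then
$$\|g_{l+1}-g_l\|_2\le\|\sqrt f-g_l\|_2\le\sup_{\delta\le2^{-l}}H_f(\delta)\le\eta2^{J-l}.$$
The difference $g_{l+1}-g_l$ lies in a space of dimension at most $4A2^l$. Cover its possible values to accuracy $\eta2^{l-J}$ for $l<J$, and those of $g_0$ to accuracy $\eta$. This divides the densities into classes of Hellinger diameter at most $6\eta$. The logarithm of the number of classes is at most
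$$2A\log(3/\eta)+\sum_{l<J}4A2^l\log(3\cdot4^{J-l})\le L/2,$$
where $L=C'A(2^J+\log(r+1))$ and $C'$ is an absolute constant.

In each class, choose a density and a location estimator on $r$ observations whose $0.9$-quantile of absolute error is within $2^{-J}$ of the infimum over all such pairs. List this estimator with weight $L$. For large $C'$, the sum of $e^{-L}$ over all classes and all $A,r,J$ is at most $1/2$.

Let $f\in\mathcal F(p,A)$. Since $\beta<2$, $f$ belongs to one of the classes for some $J$ with $2^J\asymp r^p$. Samples of size $r$ from members of a class are within $1/10$ in total variation. By Lemma 3, the listed estimator has $e(T,f)\lesssim r^{-p}$. For large $n$ it is eligible when $r=\lfloor cn^{1/(p+1)}\rfloor$. Lemma 1 gives
$$\tilde\theta_n-\theta=O_P\big(r^{-p}\sqrt{r/n}\big)=O_P\big(n^{-3p/(2p+2)}\big). \tag{9}$$
This proves the theorem for $p\le4$.

*Step 2: the second list.* Let $m=\lfloor n/\log^5n\rfloor$, and let $V\asymp\log^2n$ be odd. For integer powers $d,b,w,h$ of $2$, we define an estimator on $2V+2$ samples of size $m$.

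From the first sample compute $\theta_0$, the pilot of Lemma 1 based on the first list alone. From the second compute
$$U(x)=d+\frac1m\sum_iG_b(x-y_i),\qquad G_b(u)=\frac{e^{-|u|/b}}{2b}.$$
From each of the remaining $V$ pairs of samples, compute kernel density estimates $\hat f$ and $\hat f'$ with kernel $k_w(u)=(1-|u|/w)_+/w$. For each pair, form
$$\hat D(t)=\int\frac{[\hat f(x)-\hat f(2t-x)][\hat f'(x)-\hat f'(2t-x)]}{U(x)}\,dx.$$

Consider the points of $\theta_0+h\mathbb Z$ within $2b$ of $\theta_0$. Say that $t$ *beats* $t'$ if $\hat D(t)<\hat D(t')$ for a majority of the pairs. Following Birgé (2006), minimize over $t$ the largest distance from $t$ to a point it does not beat. Return the midrange of the minimizers.

This is a location estimator. Give it weight $10$ plus the sum of the absolute binary exponents of $d,b,w,h$. The sum of $e^{-L}$ over this list is less than $1/2$. The estimator uses of order $n/\log^3n$ observations, so for large $n$ it is eligible whenever its weight is $O(\log n)$.

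Now let $p>4$ and $\varepsilon<1/20$. It suffices to find, for each $f\in\mathcal F(p,A)$, such an estimator with accuracy $O(m^{-q+\varepsilon})$.

*Step 3: choice of parameters.* Put $N=m^\gamma$ and $w_*=N^{-\kappa}$. Choose powers of $2$ with
$$d\asymp\frac{N^{(\kappa+1)/2}}m,\qquad b\asymp\frac{\log^2m}{md},\qquad h\asymp m^{-2p},\qquad w_1\asymp m^{-q+\varepsilon}.$$
Since $m=N^{1+\kappa\beta}$ and $\kappa=5/4-\beta$,
$$m^2d^2w_1^2\asymp m^{2\varepsilon}w_*,\qquad m^2w_1^{1+4\beta}\gtrsim m^\varepsilon d^2,\qquad b/d\asymp w_*^{1-\beta}\log^2m. \tag{10}$$
For large $m$ we also have $b^\beta\le d$ and $w_1\le m^{-9/8}\le b$, and $b\to0$.

By (9), $|\theta_0-\theta|\le b$ with probability tending to one. Let $U_0=EU$. Both $U$ and $U_0$ change by at most a factor $e^{|u|/b}$ under a shift $u$. Since $mbd\asymp\log^2m$, Bernstein's inequality on a grid of mesh $b$ gives $U\asymp U_0$ on $[\theta-A-2,\theta+A+2]$, with probability tending to one. Condition on the first two samples, and assume these events hold.

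Moving $\theta$ to the nearest grid point changes the law of the remaining data by $o(1)$ in total variation, by (4). We may therefore assume that $\theta=0$ is a grid point. It remains to show that, with probability tending to one, $0$ beats every grid point $t$ with $|t|>w_1$. All minimizers then lie within $w_1$ of $0$.

Write $f_w=k_w*f$ and $\Phi(w)=\|f_w/U_0\|_2$. For $w\le b$,
$$f_w\lesssim(b/w)U_0,\qquad f_{2w}=\tfrac14f_w(\cdot-w)+\tfrac12f_w+\tfrac14f_w(\cdot+w). \tag{11}$$
Thus $\Phi(b)\le C_1$ for some constant $C_1\ge1$, and $\Phi(w)\le2\Phi(2w)$.

Let $w$ be the first value $b2^{-i}\ge w_1$, $i\ge1$, for which $\Phi(b2^{-i})>C_12^{i\varepsilon/16}$. Call this the *stopped* case. If there is no such value, let $w=w_1$. Since $q<2$, in both cases
$$\Phi(w)^2\lesssim m^{\varepsilon/4}. \tag{12}$$

*Step 4: the mean.* Put $\Delta=2t$, so that $w_1\le|\Delta|\le8b$. The mean of $\hat D(t)-\hat D(0)$ is of the order of
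$$D(\Delta)=\int\frac{(f_w(x)-f_w(x-\Delta))^2}{U_0(x)}\,dx.$$
We first show that
$$D(\Delta)\gtrsim\min(1,\Delta^2/w^2)\,w^{2\beta}/d. \tag{13}$$

By convexity and (4), $H^2(f_w,f)\lesssim w^\beta$ and $H^2(G_b*f,f)\lesssim b^\beta\le d$. Let $\mathcal B$ be the subset of $[-A-1,A+1]$ on which $f_w<U_0/4$. Then
$$\int_{\mathcal B}U_0\le4\int_{\mathcal B}(\sqrt{U_0}-\sqrt{f_w})^2\lesssim d.$$
If $|\Delta|\ge C_2w$ for a large constant $C_2$, then (4) and the triangle inequality give $H^2(f_w,f_w(\cdot-\Delta))\ge w^\beta$. Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ off $\mathcal B$. On $\mathcal B$, use $(\sqrt x-\sqrt y)^2\le|x-y|$ and the Cauchy–Schwarz inequality. We get
$$w^\beta\lesssim D(\Delta)+\sqrt{dD(\Delta)}.$$
As $w^\beta\le d$, this gives (13) for $C_2w\le|\Delta|\lesssim b$. For smaller shifts, apply $D(j\Delta)\lesssim j^2D(\Delta)$ with $j=\lceil C_2w/|\Delta|\rceil$. That inequality holds by the triangle inequality, because $U_0$ changes by a bounded factor over distances $O(b)$.

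In the stopped case we show also that, for some $c_3>0$,
$$w\lesssim w_*\log^3m,\qquad D(\Delta)\gtrsim d\Delta^2/w^2\quad\text{for }|\Delta|\le c_3w. \tag{14}$$

Let $W(u)=\|(f_w-f_w(\cdot-u))/U_0\|_2$, an even function. By (11) and the stopping rule,
$$W(w)\ge2(\Phi(w)-\Phi(2w))\gtrsim\Phi(w)\ge1.$$
By (11), (4) and $U_0\ge d$, we have $W(w)^2\lesssim(b/d)w^{\beta-1}$. The bound on $w$ now follows from (10).

For $|u|\le w$,
$$|k_w(x)-k_w(x-u)|\le\frac{|u|}w\sum_{|i|\le2}k_w(x-iw), \tag{15}$$
so $W(u)\lesssim|u|\Phi(w)/w$. Write $w$ as a multiple of $|\Delta|$ plus a remainder smaller than $|\Delta|$. Then
$$\Phi(w)\lesssim W(w)\lesssim\frac w{|\Delta|}W(\Delta)+\frac{|\Delta|}w\Phi(w).$$
For small $c_3$ this gives $W(\Delta)\gtrsim|\Delta|/w$. Since $D\ge dW^2$, (14) follows.

*Step 5: the variance.* Put $\zeta=\hat f-f_w$ and $v_t(x)=\zeta(x)-\zeta(2t-x)$, and define $v_t'$ likewise from $\hat f'$. With inner products weighted by $1/U$, the centred value of $\hat D(t)-\hat D(0)$ is
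$$\langle f_w-f_w(\cdot-\Delta),v_t+v_t'\rangle+\langle v_t-v_0,v_t'\rangle+\langle v_0,v_t'-v_0'\rangle.$$
For a fixed function $g$, Jensen's inequality gives
$$\mathrm{Var}\int gv_t\le\frac2m\int g^2(x)[f_w(x)+f_w(x-\Delta)]\,dx. \tag{16}$$
By (11), the first term has variance $O(bD(\Delta)/(mw))$.

Next, $E(v_t-v_0)^2(x)$ is at most $C\min(1,\Delta^2/w^2)/(mw)$ times a sum of at most five translates of $f_w(x)$, each by $O(b)$. This follows from (15) when $|\Delta|\le w$, and from $k_w^2\le k_w/w$ otherwise. Apply (16) conditionally to each of the other two terms, and then use the Cauchy–Schwarz inequality and (12). The variance divided by the squared mean is at most a constant times
$$\frac{\log^2m}{m^2dwD(\Delta)}+\frac{m^{\varepsilon/4}\min(1,\Delta^2/w^2)}{m^2wD(\Delta)^2}. \tag{17}$$

Take $c_3\le1$. If $|\Delta|\ge c_3w$, then (13) and $w^\beta\le d$ bound (17) by $Cm^{\varepsilon/4}d^2/(m^2w^{1+4\beta})$. Otherwise $w>w_1$, so we are in the stopped case, and (14) bounds (17) by $Cm^{\varepsilon/4}w_*\log^3m/(m^2d^2\Delta^2)$. Both bounds tend to zero by (10).

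By Chebyshev's inequality, each pair favours $0$ over $t$ with probability at least $3/4$. The majority fails with probability at most $e^{-V/8}$. The number of grid points is polynomial in $m$, so a union bound completes the proof. ∎

**Corollary 2** *Let $p>1/2$, $\varepsilon>0$ and $0<\alpha<1$, and let $n$ be large. Every family of size $M$ has a selection rule with the following property. At each $f\in\mathcal F(p,A)$ where the family attains the rate $C_3r^{-p}$, the selected error exceeds the smallest candidate error by at most*
$$Cn^{-p}\min(\log M,n^\gamma)^{p-1/2+\varepsilon}$$
*with probability at least $1-\alpha$, where $C$ depends also on $\alpha$ and $C_3$. For $p\le4$ one may take $\varepsilon=0$.*

**Proof:** If $\log M\le n^\gamma$, use Theorem 1. Otherwise use the pilot of Theorem 4 in (2). ∎

Theorem 3 and Lemma 3 show that this bound is sharp for large $A$ and $C_3$: up to constants when $p<4$ and $\Lambda$ is large, and up to an arbitrarily small power when $p\ge4$.

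**Remark 4** At saturation the exponent is
$$q=\frac{3p}{2p+2}\quad(p\le4),\qquad q=\frac{p(7p-4)}{4p^2+5p-4}\quad(p\ge4).$$
In the first range, one learns the shape at the finest scale the data allow. The same trade-off governs second order efficiency for smooth shapes (Dalalyan, Golubev and Tsybakov, 2006), and the value $3/4$ at $p=1$ also arises in lag estimation for noisy Brownian paths (Koike, 2017). In the second range, nearly mirrored pairs give information about scales that are too fine to learn. Even so, $q<7/4$ however fast the best candidate is.

**Remark 5** The rule in Theorem 1 needs only evaluations of the candidates, order statistics and one monotone equation. The pilot in Theorem 4 searches an enormous list. It is meant to locate the saturation point and is not a practical procedure.

## 4 Conclusion

Altman and Léger showed that the success of prediction based selection depends on whether the candidates converge more slowly than $\sqrt n$. We have shown that the same boundary limits every method of selection. For symmetric errors and equivariant candidates with rate $n^p$, $p\le1/2$, one can choose among exponentially many estimators and lose only a constant factor. For $p>1/2$, the worst case factor is of exact order $(\log M)^{p-1/2}$, as long as $\log M$ is at most a small multiple of $n$.

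The exponent has a simple reading. Checking $M$ candidates takes about $\log M$ independent replications, which multiplies the error by $(\log M)^p$. Averaging the replications recovers a factor $(\log M)^{1/2}$. Theorem 2 shows that no other use of the data does better. For densities with bounded support satisfying (4), this cost saturates at $\log M=n^\gamma$.

We have not determined sharp constants, or the exact order at saturation when $p\ge4$. Nor have we characterized the particular families for which selection is cheaper than in the worst case.
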